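# Depth-Free Information-Theoretic Rates for In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeon, Lee, Lei and Van Roy (2024) decompose the Bayesian error of meta-learning from sequences into irreducible, meta-estimation and intra-document terms. For a sparse mixture of $N$ transformers of depth $L$, their bounds on the last two terms grow as $L^2$ and $\ln N$. We show that neither dependence is necessary. For mixtures over an arbitrary task family, we bound both terms from above and below by single-task quantities. We then prove that $n$ tokens reveal $O(d^2\ln^2(dn))$ nats about their width-$d$ transformer, whatever its depth and context length. The resulting error bound is uniform in depth, context length and mixture size, and needs no mixing assumption. For one-hot embeddings and long documents, we prove lower bounds that match the intra-document term up to a constant and the meta-estimation term up to one logarithm.

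## 1 Introduction

A language model can adapt to a new task from the few tokens in its prompt. One account of this ability, called in-context learning (ICL), is that pretraining teaches the model a collection of tasks and the prompt selects among them (Xie et al., 2022).

Jeon et al. (2024) made this account quantitative. Their main theorem writes the optimal estimation error on $M$ documents of length $T$ as a sum of two mutual informations. That theorem is an identity, so the rates it gives depend on how well the two terms can be evaluated. For a Dirichlet mixture of $N$ transformers with sparsity $R$, width $d$, depth $L$ and context length $K$, their Theorem 4.5 gives a bound of order
$$\frac{R\ln(1+M/R)\,\big[d^2L^2\ln(KMT)+\ln(MN)\big]}{MT}+\frac{\ln N}{T}.\tag{1}$$
Jeon and Van Roy (2024, Section 7.3) return to the transformer model and note that they could not remove the quadratic dependence on depth.

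Our main result (Theorem 4.3) replaces (1) by a bound of order
$$\frac{R\ln(1+M/R)\;d^2\ln(dMT)\,\min\{L,\ln(dMT)\}}{MT}+\frac{\ln(1+R)}{T}.\tag{2}$$
This stays bounded as $L$, $K$ and $N$ tend to infinity. In particular, it improves on the linear dependence on depth that a parameter count would suggest. We also prove a lower bound for each of the two terms.

We first treat a single sequence and then pass to a corpus. The argument for general mixtures is in the main text, and the proofs specific to transformers are in the appendix.

## 2 Related Works

**In-context Learning and Transformers.** The closest results are Theorems 3.5 and 4.5 of Jeon et al. (2024) and Theorem 53 of Jeon and Van Roy (2024). All three are upper bounds proportional to parameter count times depth. Yang et al. (2026) show that this product governs the VC dimension of hard-attention transformers with feed-forward layers. Their result concerns worst-case weights in a different architecture. Wakayama and Suzuki (2025) decompose the squared-loss risk of ICL for prompts that are iid given the task.

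Dong et al. (2021) showed that attention without skip connections drives token representations together. The decay of singular values in products of random matrices is also well studied (Newman, 1986; Hanin and Paouris, 2021). We prove versions of both phenomena that accommodate clipping and hold for all inputs simultaneously, and we use them to compress the network. The first rests on the contraction theorem of Birkhoff (1957).

**Meta-learning.** Bounding mutual information through a finite cover is standard (Yang and Barron, 1999). The idea of paying only for mixture components that occur in the corpus is due to Jeon et al. (2024). Our lower bound on the intra-document term uses the Jensen step familiar from channel resolvability (Hayashi, 2006).

## 3 Learning from Sequential Data

Let $H_t=(X_1,\dots,X_t)$ be tokens from a finite alphabet, generated autoregressively with a random parameter $\theta$. We write $P_\theta$ for the law of $H_T$ given $\theta$ and $\bar P$ for its marginal law. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The letter $C$ denotes an absolute constant that may change between occurrences.

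### 3.1 Bayesian Error

A predictor is scored by its expected log-loss per token. The posterior predictive distribution is optimal, and its loss is $\mathbb H(H_T)/T$. Subtracting the irreducible error $\mathbb H(H_T|\theta)/T$ leaves the estimation error
$$\mathcal L_T=\frac{\mathbb I(H_T;\theta)}{T}=\frac{\mathbb E[\imath]}{T},\qquad \imath=\imath(\theta,H_T)=\ln\frac{P_\theta(H_T)}{\bar P(H_T)}.$$
The information density $\imath$ satisfies $\mathbb E[e^{-\imath}]\le1$.

### 3.2 Deep Transformer

The vocabulary is $\{1,\dots,d\}$, with known unit embeddings $\Phi_1,\dots,\Phi_d\in\mathbb R^r$. The first token has a fixed law. The columns of $U_0$ are the embeddings of the last $K$ tokens, or of all tokens if fewer are available. Layer $i$ computes
$$S_i=\sigma(U_{i-1}^\top B_iU_{i-1}),\qquad U_i=\mathrm{Clip}(V_iU_{i-1}S_i).$$
Here $\sigma$ is the columnwise softmax, and Clip maps each column $u$ to $u/\max\{1,\|u\|\}$. The next token is drawn from $\sigma(f_\theta(U_0))$, where $f_\theta(U_0)$ is the last column of $U_L$.

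The parameter is $\theta=(B_i,V_i)_{i\le L}$. The matrix $V_L$ is $d\times r$, the others are $r\times r$, and all entries are iid $\mathcal N(0,1/r)$. The environment of Jeon et al. (2024) has $d\times d$ value matrices. It is the case $r=d$, with $B_i=A_i/\sqrt r$ in their notation.

Define
$$\mathcal B(n)=r\Lambda\,\big(d+r\min\{L,\Lambda\}\big),\qquad \Lambda=\ln(2drn).$$

**Theorem 3.1 (depth-free information bound).** *For all $d,r,K,L,n\in\mathbb Z_{++}$, if $H$ consists of sequences of total length $n$ generated by one transformer $\theta$, then*
$$\mathbb I(H;\theta)\le C\,\mathcal B(n).$$
*In particular, $\mathcal L_T\le C\mathcal B(T)/T$. If $K=2$ and $r\le d$, then $\mathcal B(n)$ may be replaced by $d^2\Lambda$.*

**Remark 3.2.** The proof uses only three properties of the prior:

1. All the matrices are independent.
2. Each $V_i$ has iid rows with second moment $I/r$.
3. For some $\bar c\ge1$, we have $\mathbb E\|B_i\|\le\bar c$ for $i\le L$ and $\mathbb E\|V_i\|\le\bar c$ for $i<L$.

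The constant then depends only on $\bar c$, and Gaussian weights have $\bar c=2$. Attention that acts on a subset of the coordinates is also covered.

For the lower bound, we say that the *long-document conditions* hold if
$$r=d\ge d_0,\qquad \Phi_a=e_a\ \text{ for all }a,\qquad K\ge2,\qquad T\ge d^{40K},\qquad L\le\frac{d\ln T}{100},$$
where $d_0$ is a sufficiently large absolute constant.

**Theorem 3.3 (transformer estimation error lower bound).** *Under the long-document conditions,*
$$\mathbb P\Big(\imath\ge\frac{d^2\ln T}{100}\Big)\ge0.99\qquad\text{and}\qquad\mathcal L_T\ge\frac{d^2\ln T}{200\,T}.$$

The two bounds differ by a factor $O(\min\{L,\ln T\})$, and by a constant when $K=2$. The next result shows that the restriction on depth cannot be relaxed by more than a constant factor.

**Theorem 3.4 (very deep transformers).** *For all $d,r,K,L,T\in\mathbb Z_{++}$,*
$$\mathcal L_T\le\sqrt{dr}\;e^{-(L-1)/(6r)}.$$

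The proofs are in Appendix A. Theorem 3.1 has the following explanation. After $O(\Lambda)$ layers the columns of $U_i$ nearly coincide, so later attention matrices have almost no effect. The remaining layers act through their overall product and through the norms of their partial products, which Clip exposes. The $j$th partial product has about $r\Lambda/j$ significant singular values, so its Gram matrix has about $(r\Lambda/j)^2$ relevant entries. These counts are summable in $j$.

## 4 Meta-Learning from Sequential Data

### 4.1 Data Generating Process

Let $\vartheta_1,\dots,\vartheta_N$, with $N\le\infty$, be iid draws from a prior on an arbitrary family of sequence models. Let $w$ be an independent random probability vector, and put $\psi=(w,\vartheta_{1:N})$. Given $\psi$, draw labels $\xi_1,\xi_2,\dots$ iid from $w$ and set $\theta_m=\vartheta_{\xi_m}$. The documents $D_m\sim P_{\theta_m}$ have length $T$ and are drawn independently given these variables. The corpus is $H_{M,T}=(D_1,\dots,D_M)$.

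### 4.2 Bayesian Error

The estimation error of the optimal predictor is $\mathcal L_{M,T}=\mathbb I(H_{M,T};\theta_{1:M})/(MT)$. We start from the following identity.

**Theorem 4.1 (Jeon et al., 2024, Theorem 4.2).** *If $\theta_1,\theta_2,\dots$ are iid given $\psi$, then*
$$\mathcal L_{M,T}=\underbrace{\frac{\mathbb I(H_{M,T};\psi)}{MT}}_{\text{meta-estimation error}}+\underbrace{\frac{\mathbb I(D_1;\theta_1|\psi)}{T}}_{\text{intra-document error}}.$$

### 4.3 Achievable Bayesian Error

Let $\Pi$ be the partition of $\{1,\dots,M\}$ according to labels, and let $\kappa_M$ be its expected number of blocks. Let $w_*=w_{\xi_1}$, which is independent of $\imath=\imath(\theta_1,D_1)$. Let $F(k)$ be the mutual information between a single task and $k$ documents drawn from it. Define
$$\mathcal F=\mathbb E\sum_{A\in\Pi}F(|A|),\qquad\mathcal S=-\mathbb E\ln\big(w_*+(1-w_*)e^{-\imath}\big).$$
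These quantities involve only the law of the weights and the single-task problem.

**Theorem 4.2 (single-task bounds on both terms).** *For all $M,T\in\mathbb Z_{++}$,*
$$\mathcal S\le\mathbb I(D_1;\theta_1|\psi)\le\min\{\mathcal S+\ln2,\ \mathbb E\ln(1/w_*)\},\tag{3}$$
$$\mathcal F-M\,\mathbb I(D_1;\theta_1|\psi)\le\mathbb I(H_{M,T};\psi)\le\mathcal F+\kappa_M\ln M.\tag{4}$$
*Moreover, for all $\omega\in(0,1]$ and $s\ge\ln(eM/\omega)$,*
$$\mathbb I(H_{M,T};\psi)\ge\mathbb P(\imath\ge s)\,\big(\kappa_M-M\,\mathbb P(w_*<\omega)\big)\Big(s-\ln\frac{eM}{\omega}\Big).\tag{5}$$

*Proof.* Write $H=H_{M,T}$ and $P_\psi=\sum_jw_jP_{\vartheta_j}$, so that
$$\mathbb I(D_1;\theta_1|\psi)=\mathbb E\ln\frac{P_{\theta_1}(D_1)}{P_\psi(D_1)}.$$
Given $(w,\xi_1,\theta_1,D_1)$, the other components retain their prior. The conditional mean of $P_\psi(D_1)$ is therefore $w_*P_{\theta_1}(D_1)+(1-w_*)\bar P(D_1)$. Jensen's inequality gives the lower bound in (3).

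The inequality $P_\psi\ge w_*P_{\theta_1}$ gives the upper bound $\mathbb E\ln(1/w_*)$. Since $P_\psi$ is the law of $D_1$ given $\psi$, replacing it by $(P_\psi+\bar P)/2$ can only increase the expectation. This gives the upper bound $\ln2-\mathbb E\ln(w_*+e^{-\imath})\le\ln2+\mathcal S$.

Given $\Pi$, the blocks carry independent tasks drawn from the prior. Hence $\mathcal F=\mathbb I(H;\theta_{1:M}|\Pi)\le\mathbb I(H;\theta_{1:M},\Pi)=MT\mathcal L_{M,T}$. Theorem 4.1 now gives the lower bound in (4). For the upper bound,
$$\mathbb I(H;\psi)\le\mathbb I(\Pi;\psi)+\mathbb I(H;\psi|\Pi)\overset{(a)}{\le}\mathbb I(\Pi;\psi)+\mathcal F\overset{(b)}{\le}\kappa_M\ln M+\mathcal F,$$
where $(a)$ is data processing. For $(b)$, note that given $\psi$ and the sorted list of block sizes, $\Pi$ is uniform among the partitions with those sizes. Thus $\mathbb I(\Pi;\psi)$ is at most the entropy of that list. Each list sums to $M$, so the lists form a prefix-free code over $\{1,\dots,M\}$, and its expected length is $\kappa_M$.

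For (5), independence of the components gives $\mathbb I(H;\psi)\ge\sum_j\mathbb I(H;\vartheta_j|w)$. Condition on $w$ and fix $j$ with $w_j\ge\omega$. Put $\alpha=\mathbb P(\imath\ge s)$ and $\pi_j=1-(1-w_j)^M\ge\omega$. Consider the event that $\imath(\vartheta_j,D_m)\ge s$ for some $m$.

Under the joint law of $(\vartheta_j,H)$, this event has probability $p\ge\alpha\pi_j$, as one sees from the first document with label $j$. Under the product of the marginals, a change of measure and a union bound give it probability $q\le M\alpha e^{-s}$. By data processing, the divergence between the two laws is at least
$$p\ln\frac pq+(1-p)\ln(1-p)\ \ge\ p\ln\frac{p}{eq}\ \ge\ \alpha\pi_j\Big(s-\ln\frac{eM}\omega\Big).$$
Finally, $\mathbb E\sum_j\pi_j=\kappa_M$. Since $\pi_j\le Mw_j$, the indices with $w_j<\omega$ contribute at most $M\mathbb P(w_*<\omega)$ to this sum. ∎

For every task family, (3) determines the intra-document information to within one bit.

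### 4.4 Sparse Mixture of Transformers

Now let each $\vartheta_j$ be a transformer as in Section 3.2. Let $w\sim\mathrm{Dirichlet}(R/N,\dots,R/N)$, where $R\ge1$ and $N\ge2R$. For $N=\infty$, let $w$ be the weights of a Dirichlet process with concentration $R$. Lemma B.1 shows that
$$\tfrac12\min\{N,\,R\ln(1+M/R)\}\le\kappa_M\le1+R\ln(1+M/R).$$

**Theorem 4.3 (Main Result).** *For all $d,r,K,L,M,T\in\mathbb Z_{++}$, the sparse mixture of transformers satisfies*
$$\frac{\mathbb I(H_{M,T};\psi)}{MT}\le\frac{C\kappa_M\,\mathcal B(MT)}{MT},\qquad\frac{\mathbb I(D_1;\theta_1|\psi)}T\le\frac{1+\ln R}{T}.$$
*If the long-document conditions hold and $M,R\le T^d$, then also*
$$\frac{\mathbb I(H_{M,T};\psi)}{MT}\ge\frac{\kappa_M\,d^2\ln T}{500\,MT},\qquad\frac{\mathbb I(D_1;\theta_1|\psi)}T\ge\frac{0.3\ln(1+R)}{T}.$$

The proof is in Appendix B. Adding the upper bounds with $r=d$ gives (2).

Suppose that the lower bounds apply and that $M$ is at most a fixed power of $T$. The bounds on the meta-estimation error then differ by a factor $O(\min\{L,\ln T\})$. If $L$ is bounded, or if $K=2$ (using the last assertion of Theorem 3.1), we obtain the exact order
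$$\mathcal L_{M,T}=\Theta\left(\frac{\kappa_M\,d^2\ln T}{MT}+\frac{\ln(1+R)}{T}\right).$$

### 4.5 In-context Learning as Meta-Learning from Sequences

After pretraining on $H_{M,T}$, the learner predicts a prompt $D$ of length $\tau\le T$ generated by $\theta_{M+1}$. Its optimal estimation error is
$$\mathcal L_{M,T,\tau}=\frac{\mathbb H(D|H_{M,T})-\mathbb H(D|\theta_{M+1})}{\tau}.$$

**Theorem 4.4 (in-context learning error bounds).** *For all $\tau\le T$, the sparse mixture of transformers satisfies*
$$\mathcal L_{M,T,\tau}\le\frac{1+\ln R}{\tau}+\frac{C\kappa_{M+1}\,\mathcal B((M+1)\tau)}{(M+1)\tau}.$$
*If the long-document conditions hold with $\tau$ in place of $T$, and $R\le\tau^d$, then $\mathcal L_{M,T,\tau}\ge0.3\ln(1+R)/\tau$ for every $M$.*

### 4.6 Discussion of Results

Up to logarithmic factors, $Rr(d+r)$ pretraining documents suffice to bring the in-context error to $O(\ln(1+R)/\tau)$. The earlier bound $\ln(N)/\tau$ requires longer prompts as the mixture grows. Theorem 4.4 shows that the sparsity of the mixture controls the required prompt length, even when there are infinitely many components.

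The results have three limitations. The depth-free bound uses the absence of skip connections and feed-forward blocks in the model of Jeon et al., although Theorem 4.2 and the bound $1+\ln R$ hold for any architecture. The transformer lower bounds require one-hot embeddings and $T\ge d^{40K}$, which is polynomial in $d$ only for fixed $K$. Finally, a factor $\min\{L,\ln T\}$ remains open for $K\ge3$.

## 5 Conclusion

We bounded both estimation terms in the decomposition of Jeon et al. (2024) from above and below for general mixtures. For their transformer environment, we obtained an error bound that is uniform in depth, context length and mixture size, together with nearly matching lower bounds. It remains to determine how the error depends on depth when residual connections are present.

## Appendix A: Learning from Sequential Data

### A.1 Preliminaries

An *input* is any matrix whose columns have norm at most one, and we index its last column by $K$. Let $\|U\|_c$ be the largest column norm of $U$. Put
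$$W_j=V_j\cdots V_1,\qquad\gamma_j=(1+\|V_j\|)(1+4\|B_j\|).$$
The Hessian of log-sum-exp has norm at most one, so
$$\mathbf d_{\rm KL}(\sigma(x)\,\|\,\sigma(x'))\le\|x-x'\|^2.\tag{6}$$

Hilbert's projective metric on positive vectors is $d_H(x,y)=\max_{k,l}\ln\frac{x_ky_l}{x_ly_k}$. Birkhoff's theorem (Birkhoff, 1957; Seneta, 2006, Chapter 3) states that for an entrywise positive matrix $G$, the Lipschitz constant of $x\mapsto Gx$ in $d_H$ equals
$$\beta(G)=\tanh\Big(\tfrac14\max_{k,l}d_H(Ge_k,Ge_l)\Big).$$
Thus $\beta$ is submultiplicative and is unchanged by positive diagonal factors. If $u_k$ are the columns of $U_{j-1}$, then
$$\beta(S_j)=\tanh\Big(\tfrac14\max_{k,k',l,l'}(u_l-u_{l'})^\top B_j(u_k-u_{k'})\Big)\le\tanh\|B_j\|.\tag{7}$$

The next inequality appears in Cohen and Fausti (2023).

**Lemma A.1 (total variation bound).** *For all positive probability vectors $p,q$, we have $\frac12\|p-q\|_1\le\tanh(d_H(p,q)/4)$.*

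*Proof.* Suppose $p\ne q$, and let $a<1<b$ be the extreme values of $p_k/q_k$. This ratio has mean one under $q$. Convexity of $x\mapsto(x-1)_+$ gives
$$\tfrac12\|p-q\|_1\le\frac{(b-1)(1-a)}{b-a}\le\frac{(\sqrt b-\sqrt a)^2}{b-a}=\tanh\Big(\tfrac14\ln\frac ba\Big).\qquad∎$$

**Lemma A.2 (layer perturbation).** *Suppose the input of layer $j$ changes by at most $\Delta$ in $\|\cdot\|_c$, and $B_j,V_j$ each change by at most $\eta$ in operator norm. Then the output changes by at most $\gamma_j(\Delta+\eta)$ in $\|\cdot\|_c$, both before and after clipping. If $\eta=0$, the logarithm of each entry of $S_j$ changes by at most $4\|B_j\|\Delta$.*

*Proof.* Each attention logit changes by at most $\epsilon=2\|B_j\|\Delta+\eta$. The logarithms of the entries of $S_j$ therefore change by at most $2\epsilon$. Each column of $S_j$ moves by at most $2\epsilon$ in $d_H$, hence by at most $\epsilon$ in $\ell_1$. The output before clipping changes by at most $\|V_j\|(\Delta+\epsilon)+\eta\le\gamma_j(\Delta+\eta)$, and Clip is nonexpansive. ∎

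### A.2 Transformer Upper Bounds

For $1\le J<L$, put $Y_0=I$ and $Y_j=V_{J+j}\cdots V_{J+1}$, and define
$$\mathrm{Tail}(u)=\frac{Y_{L-J}\,u}{\max\{1,\ \max_{0\le j\le L-J}\|Y_ju\|\}}.$$

**Lemma A.3 (uniform collapse).** *Let $\Gamma\ge\max\{1,\|W_1\|,\dots,\|W_L\|\}$ and $\rho_j=\prod_{i\le j}\tanh\|B_i\|$. For every input $U_0$, there are $m\in[1/\Gamma,1]$ and a convex combination $y$ of its columns such that $f_\theta(U_0)=mW_Ly$. Moreover, for $1\le J<L$,*
$$\|f_\theta(U_0)-\mathrm{Tail}(U_Je_K)\|\le4\Gamma^2\rho_J.$$

*Proof.* At layer $j$, Clip multiplies on the right by a positive diagonal matrix $E_j$. Hence
$$U_j=W_jU_0\Xi_j,\qquad\Xi_j=S_1E_1\cdots S_jE_j.$$
Write $\Xi_je_k=m_{j,k}p_{j,k}$ with $p_{j,k}$ a probability vector, and put $y_{j,k}=U_0p_{j,k}$. By (7), $\beta(\Xi_j)\le\rho_j$. Lemma A.1 then gives
$$\|y_{j,k}-y_{j,l}\|\le2\rho_j.\tag{8}$$

The function $g_j(y)=1/\max\{1,\|W_jy\|\}$ is $\Gamma$-Lipschitz and takes values in $[1/\Gamma,1]$ on the unit ball. Starting from $m_{0,k}=1$, the definition of Clip gives inductively
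$$m_{j,k}=\min\Big\{\sum_l(S_j)_{lk}\,m_{j-1,l},\ \ g_j(y_{j,k})\Big\}\in[1/\Gamma,1].\tag{9}$$
This proves the first claim.

Let $o_j=\max_{k,l}|m_{j,k}-m_{j,l}|$. Any two columns of $S_j$ are within $\tanh\|B_j\|$ in total variation. The minimum of two numbers is nonexpansive in the maximum norm, so (8) and (9) give
$$o_j\le\max\{o_{j-1}\tanh\|B_j\|,\ 2\Gamma\rho_j\}.$$
By induction, $o_j\le2\Gamma\rho_j$.

Set $y^*=y_{J,K}$ and $\bar m_J=m_{J,K}$. For $j>J$, set $\bar m_j=\min\{\bar m_{j-1},g_j(y^*)\}$. Then $\mathrm{Tail}(U_Je_K)=\bar m_LW_Ly^*$.

For $j\ge J$, each $y_{j,k}$ is a convex combination of the vectors $y_{J,l}$, so $\|y_{j,k}-y^*\|\le2\rho_J$. Induction in (9) now gives $|m_{j,k}-\bar m_j|\le2\Gamma\rho_J$ for all $j\ge J$. The two outputs therefore differ by at most $2\Gamma^2\rho_J+2\Gamma\rho_J$. ∎

**Lemma A.4 (singular value decay).** *For $j<L-J$, $1\le k<r$ and $\epsilon>0$, the $(k+1)$st largest singular value of $Y_j$ satisfies*
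$$\mathbb P\big(s_{k+1}(Y_j)>\epsilon\big)\le\big(r\epsilon^{-2}e^{-jk/(2r)}\big)^{k+1}.$$

*Proof.* Put $h=k+1$. Fix $X\in\mathbb R^{r\times h}$ and let $V$ be a square value matrix. The rows of $VX$ are iid with second moment $\Sigma=X^\top X/r$. Expanding the determinant shows that each $h\times h$ minor of $VX$ has mean square $h!\det\Sigma$. By the Cauchy–Binet formula,
$$\mathbb E\det(X^\top V^\top VX)=\binom rh\frac{h!}{r^h}\det(X^\top X)\le e^{-hk/(2r)}\det(X^\top X).$$
Iterating, each principal $h\times h$ minor of $Y_j^\top Y_j$ has mean at most $e^{-jhk/(2r)}$. There are at most $r^h$ such minors. Their sum is the $h$th elementary symmetric function of the eigenvalues, which is at least $s_h(Y_j)^{2h}$. Markov's inequality completes the proof. ∎

**Lemma A.5 (depth-free compression).** *Let $0<\delta\le1/2$, $\Gamma=dr/\delta$ and $\Lambda=\ln\Gamma$. There is a function $Z(\theta)$ with at most*
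$$\exp\big(Cr\Lambda(d+r\min\{L,\Lambda\})\big)$$
*values, one of which is called failure, with the following properties. Failure has probability at most $C\delta$. If $Z(\theta)=Z(\theta')$ is not failure, then $\|f_\theta(U_0)-f_{\theta'}(U_0)\|\le C\delta$ for every input $U_0$.*

*Proof.* We declare failure if any of (10)–(13) below is violated. Otherwise $Z$ records a list of real numbers of magnitude at most $\Gamma^C$, rounded to a grid of mesh $\Gamma^{-C'}$. Here $C'$ is a sufficiently large constant. Each number costs $O(\Lambda)$ nats, so it suffices to record $O(dr+r^2\min\{L,\Lambda\})$ numbers.

*Step 1: the first layers.* Let $J=\lceil4\Lambda/\ln(1/\tanh\bar c)\rceil$, so that $\Lambda\le J\le C\Lambda$. By independence, the bound $\mathbb E\|V_L\|\le\sqrt d$ and Markov's inequality,
$$\prod_{i\le\min\{J,L\}}\gamma_i\le\Gamma^C\tag{10}$$
with probability at least $1-\delta$. Record all weights in these layers. By Lemma A.2, two networks with the same record agree at layer $\min\{J,L\}$ to within $\delta/\Gamma$ on every input. This finishes the proof if $L\le J$. Assume from now on that $L>J$.

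*Step 2: removing later attention.* The square value matrices satisfy $\mathbb E[V_i^\top V_i]=I$. Hence $(\|W_j\|_F^2)_{j<L}$ is a nonnegative martingale of mean $r$, and $\mathbb E\|W_L\|_F^2=d$. The same reasoning applies to the $Y_j$. By the inequalities of Doob and Markov,
$$\max_j\|W_j\|_F\le\Gamma,\qquad\max_j\|Y_j\|_F\le\Gamma\tag{11}$$
with probability at least $1-2\delta$. Concavity of $\tanh$ gives $\mathbb E\rho_J\le(\tanh\bar c)^J\le\Gamma^{-4}$, so
$$\rho_J\le\Gamma^{-3}\tag{12}$$
with probability at least $1-\delta$. By Lemma A.3, replacing the later layers by Tail changes the output by at most $4\delta$.

Record the $dr$ entries of $Y_{L-J}$. It remains to describe the function $\nu(u)=\max_{j<L-J}\|Y_ju\|$ on the unit ball.

*Step 3: describing $\nu$.* Let $n_0=\lceil16\Lambda\rceil$ and $\bar h=\lceil\log_2r\rceil$. For $0\le h\le\bar h$, put $k_h=\lceil r2^{-h}\rceil$. Then $k_h\le2r2^{-h}$ and $k_{\bar h}=1$. Put $j_0=0$, $j_h=2^hn_0$ for $1\le h\le\bar h$, and $j_{\bar h+1}=\infty$. Block $h$ consists of the indices $j_h\le j<\min\{j_{h+1},L-J\}$. Empty blocks are ignored.

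Let $Q_0=I$. For $h\ge1$, let the columns of $Q_h$ be the top $k_h$ right singular vectors of $Y_{j_h}$. Since $j_hk_h/(2r)\ge8\Lambda$, Lemma A.4 gives $s_{k_h+1}(Y_{j_h})\le\Gamma^{-3}$ except with probability $1/\Gamma$.

Condition on such a $Y_{j_h}$. Then $\|Y_j(I-Q_hQ_h^\top)\|_F^2$, for $j_h\le j<L-J$, is a nonnegative martingale that starts at most at $r\Gamma^{-6}$. By Doob's inequality, it exceeds $\Gamma^{-2}$ with probability at most $1/\Gamma$. There are at most $r$ blocks with $h\ge1$. Thus, with probability at least $1-2\delta$,
$$\|Y_j(I-Q_hQ_h^\top)\|_F\le\delta\quad\text{for every }h\text{ and every }j\text{ in block }h.\tag{13}$$

For $j$ in block $h$, define the $k_h\times k_h$ matrix $G_j=(Q_h^\top Y_j^\top Y_jQ_h)^{1/2}$. By (13), $\|Y_ju\|$ is within $\delta$ of $\|G_jQ_h^\top u\|$ on the unit ball.

Record every $Q_h$, and every $G_j$ in the blocks $h<\bar h$. In block $\bar h$ the $G_j$ are scalars, and we record only their maximum. The number of entries recorded is at most
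$$1+\sum_hrk_h+\sum_{h<\bar h}j_{h+1}k_h^2\le1+4r^2+16n_0r^2=O(r^2\Lambda).$$
These entries determine $\nu$ on the unit ball to within $C\delta$.

*Step 4: combining the records.* If $s,s'\ge1$ and $\|x'\|\le s'$, then
$$\|x/s-x'/s'\|\le\|x-x'\|+|s-s'|.$$
It follows that Tail is $2\Gamma$-Lipschitz, and that two networks with the same record have Tail maps within $C\delta$ on the unit ball. Together with Steps 1 and 2, this proves the lemma. ∎

**Proof of Theorem 3.1.** Apply Lemma A.5 with $\delta=1/(2n)$, and choose a representative $\theta_z$ for each value $z$ of $Z$. Writing $P_\theta$ for the law of all $n$ tokens,
$$\begin{aligned}\mathbb I(H;\theta)&\le\mathbb H(Z)+\mathbb I(H;\theta|Z)\\&\overset{(a)}{\le}\mathbb H(Z)+\mathbb E\,\mathbf d_{\rm KL}(P_\theta\|P_{\theta_Z})\\&\overset{(b)}{\le}\mathbb H(Z)+n\,\mathbb E\sup_{U_0}\|f_\theta(U_0)-f_{\theta_Z}(U_0)\|^2\\&\overset{(c)}{\le}C\mathcal B(n)+Cn(\delta^2+\delta)\ \le\ C\mathcal B(n),\end{aligned}$$
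where $(a)$ holds because the law of $H$ given $Z$ minimizes the expected divergence, $(b)$ uses the chain rule and (6), and $(c)$ uses Lemma A.5 and $\|f_\theta\|\le1$. The supremum in $(b)$ accounts for the dependence between the contexts and the weights.

Now let $K=2$. Each of the at most $d+d^2$ contexts has output $W_LU_0\Xi_Le_K$, where $\Xi_Le_K$ has at most two entries, both in $[0,1]$. Let $Z$ record these entries and $W_L$ on the same grid, with failure if $\|W_L\|_F>\Gamma$. For $r\le d$ this takes $O(d^2)$ numbers, and the same chain of inequalities applies. ∎

**Proof of Theorem 3.4.** Compare with the predictor that is uniform after the first token. By (6), Lemma A.3 and $\|f_\theta\|\le1$,
$$\mathcal L_T\le\mathbb E\|W_L\|\le\sum_{a=1}^r\mathbb E\|W_Le_a\|\le\sqrt{dr}\,\big(\mathbb E\chi_r/\sqrt r\big)^{L-1},$$
where $\chi_r$ is the norm of a standard Gaussian vector in $\mathbb R^r$. The gamma-function inequality of Watson (1959) states, in this notation, that $\mathbb E\chi_r/\sqrt r\le(1+1/(2r))^{-1/2}$. This is at most $e^{-1/(6r)}$. ∎

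### A.3 Transformer Lower Bound

Assume the long-document conditions. For $a<b$, let $x_{ab}$ be the context consisting of $K-1$ copies of $a$ followed by $b$. Put $y_p=pe_a+(1-p)e_b$. On this context,
$$U_0S_1=[\,y_p,\dots,y_p,y_q\,],$$
where
$$\mathrm{logit}\,p=\ln(K-1)+(B_1)_{aa}-(B_1)_{ba},\qquad\mathrm{logit}\,q=\ln(K-1)+(B_1)_{ab}-(B_1)_{bb}.$$
By Lemma A.3, the output is $mW_Ly_\phi$. The functions $m(p,q)$ and $\phi(p,q)$ are determined by the weights other than $B_1$. We first show that $\phi$ stays sensitive to a common shift of $p$ and $q$ at every depth.

**Lemma A.6 (sensitivity to the first layer).** *For each $a<b$, there is a function $\ell\ge0$ of the weights other than $B_1$, with $\mathbb E\ell\le C$, such that*
$$|\phi(p+t,q+t)-\phi(p,q)|\ge|t|/2$$
*whenever $\ell|p-q|\le1/2$ and both points lie in $(0,1)^2$.*

*Proof.* For $L=1$ we have $\phi=q$, and we take $\ell=0$. Otherwise put $G_j=E_{j-1}S_j$ and $v=G_2\cdots G_Le_K$. Then
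$$\phi=q+\lambda(p-q),\qquad\lambda=1-v_K/\|v\|_1.$$
Use primes for quantities evaluated at $(p+t,q+t)$. By Lemma A.2, the outputs of layer $j$, before and after clipping, differ by at most
$$\Delta_j=\sqrt2\,|t|\,(1+\|V_1\|)\,\gamma_2\cdots\gamma_j.$$
The map $u\mapsto\ln\max\{1,\|u\|\}$ is 1-Lipschitz. The logarithms of corresponding entries of $G_j$ and $G_j'$ therefore differ by at most $(1+4\|B_j\|)\Delta_{j-1}\le\Delta_j$.

For every $(p,q)$, the columns of $U_{j-1}$ lie in the plane $W_{j-1}\,\mathrm{span}(e_a,e_b)$. Let the columns of $O_j$ be an orthonormal basis of this plane. By (7),
$$\beta(G_j)\le\beta_j:=\|O_j^\top B_jO_j\|_F.$$
Replace the factors $G_j$ by $G_j'$ one at a time, starting from the right. Birkhoff's theorem gives
$$d_H(v,v')\le\sum_{j=2}^L2\Delta_j\,\beta_2\cdots\beta_{j-1}.$$
By Lemma A.1, $|\lambda-\lambda'|\le\ell|t|$, where
$$\ell=(1+\|V_1\|)\sum_{j=2}^L\gamma_j\prod_{i=2}^{j-1}\beta_i\gamma_i.$$

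Given the earlier layers, $\beta_i^2$ has mean $4/d$ and $\gamma_i^2$ has mean at most $C$. By Cauchy–Schwarz, the conditional mean of $\beta_i\gamma_i$ is at most $1/2$ for $d\ge d_0$. Hence $\mathbb E\ell\le C$. The claim follows from $\phi'-\phi=t+(\lambda'-\lambda)(p-q)$. ∎

**Proof of Theorem 3.3.** Let $\mathsf P=I-\mathbf 1\mathbf 1^\top/d$. Let $\hat P_{ab}$ be the empirical law of the tokens that follow $x_{ab}$ in $H_T$, or the uniform law if there are none. Call the pair $a<b$ *good* if the following hold:

1. $\max_j\|W_j\|\le T^{1/20}$, and the Gram determinant of $\mathsf PW_L[e_a,e_b]$ is at least $T^{-1/5}$.
2. $\ell|p-q|\le1/2$, and both $p(1-p)$ and $q(1-q)$ are at least $1/(30K)$.
3. $\|\hat P_{ab}-\sigma(f_\theta(x_{ab}))\|\le T^{-2/5}$.

Let $\mathcal E$ be the event that at least half of the pairs are good. We show that $\mathcal E$ is likely under the joint law of $(\theta,H_T)$ and very unlikely under the product $\mathbb Q$ of its marginals.

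*Step 1: the joint law.* By Doob's inequality, the norm bound in condition 1 fails with probability at most $dT^{-1/10}$. By rotational invariance, the Gram determinant is a product of $2L$ independent variables $\chi_k^2/d$ with $k\ge d-2$. Its reciprocal has mean at most
$$(1-4/d)^{-2L}\le e^{10L/d}\le T^{1/10}.$$
The determinant bound therefore fails with probability at most $T^{-1/10}$.

For condition 2, independence gives $\mathbb E[\ell|p-q|]\le C/\sqrt d$. The bounds on $p(1-p)$ and $q(1-q)$ hold whenever the four relevant entries of $B_1$ have magnitude at most one. That event has probability at least $1-4/d$.

For condition 3, every token after the first has conditional probability at least $1/(e^2d)$. Split these tokens into disjoint blocks of length $K+1$. The number of blocks that begin with $x_{ab}$ dominates a binomial variable of mean at least $T(e^2d)^{-K}/(4K)\ge2T^{19/20}$. By Chebyshev's inequality, this number is at least $T^{19/20}$ except with probability $2T^{-19/20}$. Next, the martingale
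$$\sum_{t<T}\mathbf 1\{\text{the context at time }t\text{ is }x_{ab}\}\,\big(e_{X_{t+1}}-\sigma(f_\theta(x_{ab}))\big)$$
has mean squared norm at most $T$. Its norm is at most $T^{11/20}$ except with probability $T^{-1/10}$. These two events imply condition 3.

For $d_0$ large enough, each pair is thus good with probability at least $0.999$. Markov's inequality gives $\mathbb P(\mathcal E)\ge0.998$.

*Step 2: the product law.* Under $\mathbb Q$, condition on $H_T$ and on all weights except the off-diagonal entries of $B_1$. Whether a pair is good now depends only on its own $(p,q)$, and these variables are independent across pairs.

Fix a pair and two values of $(p,q)$ that make it good, with outputs $f$ and $f'$. We have $\mathsf P\ln\sigma(f)=\mathsf Pf$, and all softmax entries are at least $1/(e^2d)$. Condition 3 therefore gives
$$\|\mathsf P(f-f')\|\le2e^2d\,T^{-2/5}.$$
By condition 1, the smaller singular value of $\mathsf PW_L[e_a,e_b]$ is at least $T^{-3/20}$. Hence $z=my_\phi-m'y_{\phi'}$ has norm at most $2e^2d\,T^{-1/4}$. Now $m(\phi-\phi')=(1-\phi')z_a-\phi'z_b$, and $m\ge T^{-1/20}$ by Lemma A.3. It follows that
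$$|\phi-\phi'|\le2e^2d\,T^{-1/5}.$$

By Lemma A.6, for each fixed value of $p-q$, the good values of $q$ lie in an interval of length $4e^2d\,T^{-1/5}$. The good set thus has area at most $8e^2d\,T^{-1/5}$. The two logits are independent Gaussians of variance $1/d$. By condition 2, the density of $(p,q)$ on the good set is at most $(30K)^2d$. The pair is therefore good with conditional probability at most
$$CK^2d^2T^{-1/5}\le\tfrac14T^{-1/10}.$$
With $n=\binom d2$, a union bound over subsets of pairs gives
$$\mathbb Q(\mathcal E)\le2^n\big(\tfrac14T^{-1/10}\big)^{n/2}\le T^{-d^2/50}.$$

*Step 3: change of measure.* Let $s=d^2\ln T/100$. Since $e^{\imath}=d\mathbb P/d\mathbb Q$,
$$\mathbb P(\imath\ge s)\ge\mathbb P(\mathcal E)-e^s\,\mathbb Q(\mathcal E)\ge0.99.$$
The negative part of $\imath$ has mean at most $\mathbb E[e^{-\imath}]\le1$. Hence $T\mathcal L_T\ge0.99s-1\ge s/2$. ∎

## Appendix B: Meta-Learning from Sequential Data

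### B.1 Mixture of Transformers

**Lemma B.1 (Dirichlet weights).** *For all $R\ge1$ and $2R\le N\le\infty$, the bounds on $\kappa_M$ in Section 4.4 hold. Moreover, for all $\omega\in(0,1]$,*
$$\mathbb P(w_*<\omega)\le R\omega,\qquad\mathbb E\,w_*^{-1/2}\le2\sqrt R,\qquad\ln\frac{2(1+R)}3\le\mathbb E\ln\frac1{w_*}\le1+\ln R.$$

*Proof.* We use two standard facts (Pitman, 2006), each interpreted as a limit when $N=\infty$:
$$\kappa_M=N\Big(1-\prod_{i=0}^{M-1}\Big(1-\frac{R}{N(R+i)}\Big)\Big),\qquad w_*\sim\mathrm{Beta}\Big(1+\frac RN,\ R-\frac RN\Big).$$
Let $x=\sum_{i=0}^{M-1}R/(R+i)$, which lies between $R\ln(1+M/R)$ and $1+R\ln(1+M/R)$. Then
$$\tfrac12\min\{N,x\}\le N(1-e^{-x/N})\le\kappa_M\le x.$$

The law of $w_*$ has a nondecreasing likelihood ratio with respect to $\mathrm{Beta}(1,R)$. Hence $\mathbb P(w_*<\omega)\le1-(1-\omega)^R\le R\omega$. Integrating this tail bound gives both upper bounds on the expectations. The lower bound follows from Jensen's inequality and $\mathbb Ew_*=(1+R/N)/(1+R)$. ∎

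**Proof of Theorem 4.3.** Theorem 3.1 gives $F(k)\le C\mathcal B(MT)$ for $k\le M$, so $\mathcal F\le C\kappa_M\mathcal B(MT)$. Since $\ln M\le\mathcal B(MT)$, the first upper bound follows from (4). The second follows from (3) and Lemma B.1.

For the lower bounds, let $s=d^2\ln T/100$. Theorem 3.3 gives $\alpha=\mathbb P(\imath\ge s)\ge0.99$. Take $\omega=1/(2MR)$. For $d_0$ large enough,
$$M\,\mathbb P(w_*<\omega)\le\tfrac12\le\tfrac12\kappa_M,\qquad\ln(eM/\omega)\le4d\ln T\le s/2.$$
Thus (5) gives
$$\mathbb I(H_{M,T};\psi)\ge0.99\,\kappa_Ms/4\ge\kappa_Md^2\ln T/500.$$

Next put $h=\mathbb E\ln(1/w_*)$. Lemma B.1 gives $h\ge\ln(4/3)$ and $h\ge0.4\ln(1+R)$. Splitting according to whether $\imath\ge s$,
$$\begin{aligned}\mathcal S&\overset{(a)}{\ge}\alpha\,\mathbb E\ln\frac1{w_*+e^{-s}}-(1-\alpha)\ln\frac1{1-\alpha}\\&\overset{(b)}{\ge}\alpha\big(h-2\sqrt{Re^{-s}}\big)-0.05\\&\overset{(c)}{\ge}0.99h-0.06\ \ge\ \tfrac34h\ \ge\ 0.3\ln(1+R),\end{aligned}$$
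where $(a)$ uses the independence of $w_*$ and $\imath$, Jensen's inequality and $\mathbb E[e^{-\imath}\mid\imath<s]\le1/(1-\alpha)$. Step $(b)$ uses $\ln(1+x)\le\sqrt x$ and Lemma B.1, and $(c)$ uses $R\le T^d$. The second lower bound now follows from (3). This part of the argument does not involve $M$. ∎

### B.2 In-context Learning

**Proof of Theorem 4.4.** We have
$$\tau\mathcal L_{M,T,\tau}=\big[\mathbb H(D|H_{M,T})-\mathbb H(D|\psi)\big]+\mathbb I(D;\theta_{M+1}|\psi).$$
The bracket equals $\mathbb I(D;\psi|H_{M,T})\ge0$. Theorem 4.3, applied with document length $\tau$, bounds the last term from both sides. This proves the lower bound.

For the upper bound, let $D'_m$ be the first $\tau$ tokens of document $m$, with $D'_{M+1}=D$. Put
$$a_m=\mathbb H(D'_m|D'_{1:m-1})-\mathbb H(D'_m|\psi).$$
Conditioning reduces entropy, so the bracket is at most $a_{M+1}$. By exchangeability, $a_m$ is nonincreasing in $m$. The chain rule and Theorem 4.3 then give
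$$a_{M+1}\le\frac1{M+1}\sum_{m=1}^{M+1}a_m=\frac{\mathbb I(D'_{1:M+1};\psi)}{M+1}\le\frac{C\kappa_{M+1}\,\mathcal B((M+1)\tau)}{M+1}.\qquad∎$$
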